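\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Robust Epidemic Learning Cannot Be Both\\ Scalable and Dimension-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust epidemic learning, each node aggregates the messages of a few random peers. The known error bounds grow with the trace of the covariance of the honest gradients. A trusted server pays only for the largest eigenvalue, which can be $d$ times smaller in dimension $d$. We prove that a polynomial loss in $d$ is forced by the communication pattern itself. For a universal $c>0$ and every sufficiently large network, any protocol with $d^c$ rounds, $d^c$ random pulls per round and $d^{1+c}$-bit messages misses the honest mean by $d^c$ on inputs of covariance at most $I$. This holds with unlimited local computation, and against a $d^{-c}$ fraction of static attackers that never read an honest message. In contrast, if a public random seed schedules the pulls, then $\operatorname{polylog}(d)$ rounds, pulls and bits per coordinate give the error $\Oh(\sqrt\delta)$ of a server against a small fraction $\delta$ of omniscient attackers, for any number of nodes. The two ways of sampling peers are thus exponentially separated.
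\end{abstract}

\section{Introduction}

Peer-to-peer learning removes the central server, but protecting it against Byzantine nodes has usually required dense communication. \citet{rpel} showed that this cost can be avoided. In their Robust Pull-based Epidemic Learning (RPEL), each of $n$ nodes repeatedly pulls the models of $\Oh(\log n)$ random peers and applies a robust aggregation rule. Against a small constant fraction $\delta$ of attackers, the squared gradient norm decreases to $\Oh(\delta G^2)$. Here $G^2$ bounds the \emph{trace} of the covariance of the honest gradients.

This floor matches a lower bound for servers \citep{bucketing,nnm}, but that bound comes from gradients that vary in a single direction. When they vary in many directions, a server can do much better. Spectral filtering gives the floor $\Oh(\delta\Gamma^2)$, where $\Gamma^2$ bounds the \emph{largest eigenvalue} of the covariance \citep{practical,data,zhu}. The ratio $G^2/\Gamma^2$ can be as large as the number $d$ of model parameters, and attacks are known to exploit such slack \citep{hidden}.

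A node that sees only a few vectors cannot run a spectral filter alone. After a few rounds, however, its state depends on far more than $d$ inputs. The network might therefore filter collectively, by gossiping sketches, running power iterations or auditing earlier messages. Whether sparse random communication can replace a server for high-dimensional models depends on whether any such scheme works.

We prove that none does at a cost that is subpolynomial in $d$ and does not grow with $n$. We also show that changing how peers are sampled removes the obstruction.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A lower bound for all epidemic protocols.} In a large network, almost every honest node has error $d^{c}$ unless the number of rounds, pulls or bits per coordinate exceeds $d^c$ (Theorem~\ref{th:lower}). Messages and local computations are arbitrary. The bound also covers every schedule with tree-like histories, as soon as $n\ge d^2$.
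\item \textbf{A compression lemma.} A short message computed from many samples of a centered hidden-direction model can be reproduced from far fewer samples, up to a small multiplicative error (Lemma~\ref{lem:comp}). The attackers absorb this error in every round, so evidence about the mean stops accumulating.
\item \textbf{A dimension-free protocol.} With pulls scheduled by a public seed, the error of a server is attainable at a cost polylogarithmic in $d$ and independent of $n$ (Theorem~\ref{th:upper}). This protocol combines known tools. Its role is to identify the sampling of peers as the cause of the lower bound.
\end{itemize}

\section{Related Work}

\paragraph{High-dimensional robust aggregation.}
Under a covariance bound $I$, the optimal error of robust mean estimation is $\Theta(\sqrt\delta)$ in every dimension \citep{practical,resilience}. \citet{data} and \citet{zhu} use such estimators at a server. Our upper bound adapts the fast filters of \citet{que} and \citet{streaming}. It runs them on a tree of committees, an idea from scalable agreement and secure computation \citep{bracha,kssv,dani}.

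\paragraph{Robust decentralized and epidemic learning.}
Epidemic Learning was introduced by \citet{el} and made robust by \citet{rpel}. As in other robust decentralized methods \citep{he,monna,gaucher}, the error is measured against the total variance. \citet{zhang} identify attackers by applying robust estimators within neighborhoods, for homogeneous data. \citet{haeupler} compute scalar means and quantiles by robust pull gossip, in a number of rounds that does not grow with $n$ when the accuracy and the fraction of failing nodes are fixed. To our knowledge, no dimension-dependent lower bound was known for general protocols in this model.

\paragraph{Information-theoretic lower bounds.}
Communication lower bounds for estimation \citep{braverman,dagan,dudeja} hold for all communication patterns. By Theorem~\ref{th:upper}, no bound of that kind can give our result. Arguments based on the decay of information \citep{evans} do not suffice either, because the fan-in exceeds the loss caused by corruption.

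Our hard instance cancels a moment along a hidden direction, as in \citet{dks}. The compression lemma compares experiments in the sense of \citet{blackwell}, and can be read as sample amplification \citep{axelrod} under a communication constraint. Its proof uses a low-entropy decomposition of a measure, in the spirit of \citet{austin} and \citet{eldan}.

\section{Problem Statement}

\subsection{Setting}
There are $n$ nodes, and $\Hon$ denotes the honest ones. Node $i\in\Hon$ has a loss $f_i:\R^d\to\R$, and the objective is $F_\Hon=|\Hon|^{-1}\sum_{i\in\Hon}f_i$. Following \citet{rpel}, a protocol is \emph{$(b,\varepsilon)$-resilient} if each honest node outputs $\hat x_i$ with $\E\|\nabla F_\Hon(\hat x_i)\|^2\le\varepsilon$ despite up to $b$ attackers. We measure heterogeneity by the condition
\begin{equation}\label{eq:het}
\frac1{|\Hon|}\sum_{i\in\Hon}\big(\nabla f_i(x)-\nabla F_\Hon(x)\big)\big(\nabla f_i(x)-\nabla F_\Hon(x)\big)^\top\preceq\Gamma^2I\qquad\text{for all }x.
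\end{equation}

The basic case is $f_i(x)=\frac12\|x-z_i\|^2$. Then $\nabla F_\Hon(x)=x-\bar z$, where $\bar z$ is the mean of the honest inputs $z_i$. We normalize $\Gamma=1$ and fix a known radius $\rho\ge d$.

\begin{definition}[Admissible inputs]
The inputs are admissible if $\|\bar z\|\le\rho$ and $|\Hon|^{-1}\sum_{i\in\Hon}(z_i-\bar z)(z_i-\bar z)^\top\preceq I$. The \emph{error} of a node is the distance from its output to $\bar z$.
\end{definition}

\subsection{Threat model}
At most $\delta n$ nodes are Byzantine, where $0<\delta\le1/2$. They and the honest inputs are fixed first. A finite public random seed is then drawn. The attackers see the seed and the whole execution so far, and may send different messages to different nodes. Our upper bound tolerates all of this. The attack behind our lower bound neither reads honest messages nor equivocates.

\subsection{Communication model}
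A protocol has $T$ synchronous rounds. In each round, every node publishes a message of $\beta d$ bits and then pulls the messages of at most $s$ nodes. Messages and outputs are arbitrary functions of the seed and of the node's identity, input, private coins and earlier pulls, including the identities of the senders. We consider two ways of selecting peers.
\begin{itemize}
\item \textbf{Epidemic pulls.} Each node samples $s$ fresh uniformly random peers in each round, as in RPEL.
\item \textbf{Scheduled pulls.} The peers of each node in each round are a function of the public seed.
\end{itemize}

The \emph{history} of a pair $(j,t)$ is the tree with root $(j,t)$ whose subtrees are the histories of the pairs $(j',t')$ such that $j$ pulled from $j'$ in round $t'<t$. The history of node $i$ is that of $(i,T+1)$, and has at most $(s+1)^T$ vertices. It is \emph{tree-like} if no node appears in it twice.

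\section{The Balancing Attack}

We first describe the class of distributions in which the attackers keep every message, and then the attack. Set $c=1/700$ and
\begin{equation}\label{eq:par}
Q=\lceil d^{c}\rceil,\qquad \lambda=Q^5,\qquad k=Q^{44},\qquad N=Q^{47}.
\end{equation}
For the lower bound we assume that $d$ exceeds a universal constant. In particular, $d\ge N^{14}$.

\subsection{Balanced experiments}
The hidden parameter is $w\sim\Nor(0,I_d)$. An \emph{experiment} is a family $(P^w)_{w\in\R^d}$ of laws of an observation. A random vector $g$ is \emph{$\lambda$-subgaussian} if $\E e^{\ip{a}{g}}\le e^{\lambda\|a\|^2/2}$ for all $a$. This implies $\E g=0$.

\begin{definition}[Balanced experiment]
An experiment is \emph{$m$-balanced} if its observation can be generated as follows. Independently of $w$, draw a label from a finite set, and then a vector $g\in\R^m$ that is $\lambda$-subgaussian given the label. Form
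\begin{equation}\label{eq:planted}
X=gw^\top/\sqrt d+Z\in\R^{m\times d},
\end{equation}
where $Z$ has independent standard Gaussian entries. Apply to the label and $X$ a randomized map that does not depend on $w$.
\end{definition}

If an $m$-balanced and an $m'$-balanced observation are independent given $w$, the pair is $(m+m')$-balanced. The property is preserved by post-processing and by increasing $m$.

Each row of $X$ can carry much information about $w$. However, summing rows with coefficients of unit norm leaves $g$ $\lambda$-subgaussian, so averaging does not strengthen the signal.

\subsection{Algorithm}
Assume $s,T,\beta,1/\delta\le Q$. Each node is made Byzantine independently with probability $\delta/2$. The honest inputs are
\begin{equation}\label{eq:inputs}
z_i=\tfrac12\big(8Q\,w/\sqrt d+Z_i\big),\qquad Z_i\sim\Nor(0,I_d)\text{ independent}.
\end{equation}
These inputs are not balanced, since the coefficient $8Q$ is not centered. Algorithm~\ref{alg} makes the \emph{mixture} of honest and Byzantine messages almost balanced. It depends only on the protocol, the seed, the past choices of peers and $w$.

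\begin{algorithm}[h]
\caption{Balancing attack}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$ and each node $j$}
\State Let $H^w_{j,t}$ be the law of the round-$t$ message of $j$ if it is honest, has input \eqref{eq:inputs}, and its earlier pulls $(j',t')$ return independent draws from $P^w_{j',t'}$.
\State Choose a $k$-balanced experiment $(P^w_{j,t})_w$ such that
\begin{equation}\label{eq:dom}
\E_w\sum_m\Big((1-\tfrac\delta2)H^w_{j,t}(m)-P^w_{j,t}(m)\Big)_+\le e^{-Q^2}.
\end{equation}
\State If $j$ is Byzantine, publish an independent draw from the law proportional to $\big(P^w_{j,t}-(1-\frac\delta2)H^w_{j,t}\big)_+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Single round reduction}
A node combines up to $sT$ messages, each of which is $k$-balanced. For \eqref{eq:dom} to be achievable, its own message must again be nearly $k$-balanced, with the same $k$ and $\lambda$. This is where the length of the messages matters.

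\begin{lemma}[Compression]\label{lem:comp}
Let $(P^w)$ be an $N$-balanced experiment whose observation takes at most $2^{Qd}$ values. There is a $k$-balanced experiment $(\tilde P^w)$ on the same values such that
\[
\E_w\sum_m\Big(P^w(m)-e^{1/(4Q)}\tilde P^w(m)\Big)_+\le e^{-Q^2}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:comp}, refines the message until what it says about $w$ is described by one $N\times d$ matrix. The message is short, so this matrix has small Frobenius norm. Only its top $k$ singular directions then matter, and they can be simulated with $k$ rows.

We need a multiplicative comparison with an exponentially small remainder. Static attackers can add probability mass but cannot remove it, and the remainder is summed over the whole history.

\subsection{Error bounds}

\begin{theorem}[Lower bound]\label{th:lower}
Let $d$ exceed a universal constant, let $n\ge d^2$, and suppose that $s,T,\beta,1/\delta\le d^{c}$. For every protocol there are admissible inputs, a set of at most $\delta n$ Byzantine nodes and an attack with the following properties.
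\begin{enumerate}
\item[(i)] The expected number of honest nodes that have a tree-like history and error at most $d^c$ is at most $n/100$.
\item[(ii)] If the pulls are epidemic and $n\ge100(s+1)^{2T}$, the expected fraction of honest nodes with error at most $d^c$ is at most $1/25$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bound]\label{th:upper}
There are universal constants $\delta_0,C>0$ such that the following holds for all $n,d$, $\delta\le\delta_0$ and $p\in(0,1)$. Some protocol with scheduled pulls and
\[
s,\ T,\ \beta\ \le\ \log^{C}\!\big(d\rho/(\delta p)\big)
\]
gives each honest node error at most $C\sqrt\delta$ with probability at least $1-p$, for all admissible inputs and all attacks.
\end{theorem}

Both theorems carry over to learning.

\begin{corollary}\label{cor}
Consider $L$-smooth losses that satisfy \eqref{eq:het}, with exact local gradients.
\begin{enumerate}
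\item[(i)] Under the conditions of Theorem~\ref{th:lower}(ii), no epidemic protocol is $(\lfloor\delta n\rfloor,\,d^{2c}\Gamma^2/2)$-resilient, even for quadratics with identity Hessian.
\item[(ii)] Let $\delta\le\delta_0$ and $F_\Hon(x^0)-\inf F_\Hon\le\Delta$. Using scheduled pulls, with probability at least $1-p$ all honest nodes compute the same iterates and
\[
\frac1K\sum_{t<K}\|\nabla F_\Hon(x^t)\|^2\le\frac{2L\Delta}{K}+\Oh(\delta\Gamma^2).
\]
The rounds, pulls and bits per coordinate of each step are polylogarithmic in $ndK(1+L\Delta/\Gamma^2)/(\delta p)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}
Fix a small $\delta$, take $\rho=d$, and consider protocols whose cost $sT\beta$ does not grow with $n$. With epidemic pulls, a dimension-free error costs $d^{\Theta(1)}$. The lower bound is Theorem~\ref{th:lower}, and for the upper bound a node can pull $\operatorname{poly}(d)$ inputs and filter them alone. With scheduled pulls the cost is $\operatorname{polylog}(d)$. Without attackers this gap disappears, since averaging two pulled vectors halves the variance in each round.

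Theorem~\ref{th:lower}(i) shows what a successful schedule needs: information from a node must arrive along several paths. The theorem applies to a single upward pass on an aggregation tree. It also applies to the one-peer exponential graph \citep{assran}, which for $n$ a power of two computes the exact mean in $\log_2n$ rounds when there is no attack. The committees used in Theorem~\ref{th:upper} provide the repeated paths.

The lower bound has two limitations. The exponent $c$ is small, and we have not optimized it. Also, part (ii) covers only $T=\Oh(\log n/\log(s+1))$ rounds. It leaves open what epidemic protocols can do once their histories overlap heavily.

\section{Conclusion}
In large networks, uniformly random pulls lose a polynomial factor in the dimension relative to a trusted server, whatever aggregation rule is used. The attackers achieve this by keeping every message reproducible from a bounded number of samples. Scheduling the pulls removes the loss at polylogarithmic cost. This gives a provable reason to study other ways of sampling peers, a direction suggested by \citet{rpel}. The optimal exponent and the power of long epidemic executions remain open.

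\appendix
\section{Proofs}

\subsection{Notations}
In addition to \eqref{eq:par}, we set
\[
\tau=2Q^2,\qquad\eta=Q^{-2},\qquad\zeta=N^{-5}.
\]
Constants in $\Oh(\cdot)$ are universal. Matrices carry the Frobenius inner product and norm, unless marked $\mathrm{op}$. We write $\gamma$ for the standard Gaussian measure, and $\xi$ for a standard Gaussian vector in $\R^d$ that is independent of everything else. The norm $\|q\|_{\psi_1}$ is the least $\alpha$ with $\E e^{|q|/\alpha}\le2$.

An event is \emph{negligible} if its probability is $\Oh(e^{-\tau})$. For random variables $Y$ and $Y'$, we write $Y\approx Y'$ if
\[
\Prob(Y\in\mathcal S)\le e^{\Oh(\eta)}\,\Prob(Y'\in\mathcal S)+\Oh(e^{-\tau})\qquad\text{for all measurable }\mathcal S,
\]
and the same holds with $Y$ and $Y'$ exchanged. This is the notion of closeness used in differential privacy \citep{dwork}. It is preserved by common post-processing, by mixtures with common weights, by changes on a negligible event, and by chains of bounded length. It holds whenever the logarithm of the density ratio is $\Oh(\eta)$ in absolute value outside an event that is negligible under both laws.

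We use three classical results. Here $\mathcal S^r$ is the closed $r$-neighborhood of $\mathcal S$.
\begin{itemize}
\item \textbf{Gaussian concentration} \citep{borell}. If $\gamma(\mathcal S)\ge e^{-a}$, then $\gamma(\mathcal S^r)\ge1-e^{-\tau}$ for $r=\sqrt{2a}+\sqrt{2\tau}$.
\item \textbf{Coupling} \citep{strassen}. If probability measures $\mu,\mu'$ satisfy $\mu(\mathcal S)\le\mu'(\mathcal S^r)+u$ for all closed $\mathcal S$, they have a coupling in which the distance exceeds $r$ with probability at most $u$.
\item \textbf{Hypercontractivity} \citep{nelson}. The Ornstein--Uhlenbeck operator with correlation $(\tau-1)^{-1/2}$ is a contraction from $L^2(\gamma)$ to $L^\tau(\gamma)$.
\end{itemize}

\subsection{Useful lemmas}

\begin{lemma}\label{lem:sg}
Let $g,\tilde g$ be independent and $\lambda$-subgaussian, and let $W$ be a matrix. Then $\|W^\top g\|^2\le4\lambda(\tau+1)\|W\|^2$ with probability at least $1-e^{-\tau}$, and $\|g^\top W\tilde g\|_{\psi_1}=\Oh(\lambda\|W\|)$. In particular, if $g$ has at most $N$ coordinates, then $\|g\|>N$ is negligible.
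\end{lemma}
\begin{proof}
Let $u=1/(4\lambda\|W\|^2)$ and let $v$ be standard Gaussian. Then
\[
\E e^{u\|W^\top g\|^2}=\E e^{\sqrt{2u}\ip{Wv}{g}}\le\E e^{u\lambda\|Wv\|^2}\le(1-2u\lambda\|W\|^2)^{-1/2}=\sqrt2 .
\]
Markov's inequality gives the first claim, and $W=I$ gives the last. For $x=\pm\sqrt{2u/\lambda}$ we have $\E e^{xg^\top W\tilde g}\le\E e^{u\|W^\top g\|^2}\le\sqrt2$, which gives the second.
\end{proof}

\begin{lemma}[Small shifts]\label{lem:shift}
Let $(M,y,y')$ be jointly distributed. If $\|y-y'\|\le N^{-2}$ outside a negligible event, then $(M,y+\xi)\approx(M,y'+\xi)$.
\end{lemma}
\begin{proof}
Condition on $(M,y,y')$ with $u=\|y-y'\|\le N^{-2}$. Under the two laws, the log density ratio is $\Nor(\pm u^2/2,u^2)$. Outside a negligible event, its absolute value is at most $u^2/2+u\sqrt{2\tau}\le\eta$.
\end{proof}

The next lemma lets us draw the data first and the parameter afterwards.

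\begin{lemma}[Reversal]\label{lem:rev}
Let $m\le N$, let $g\in\R^m$ be $\lambda$-subgaussian, and let $(X,w)$ follow \eqref{eq:planted}. If $X_0\sim\gamma$ is an $m\times d$ matrix independent of $g$, then
$(X,w)\approx(X_0,\ X_0^\top g/\sqrt d+\xi)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sg} we may fix $g$ with $0<\|g\|\le N$; for $g=0$ the laws coincide. Put $v=X^\top g/\|g\|$. The log density ratio at $(X,w)$ is $\|g\|^2(\|v\|^2-\|w\|^2)/(2d)$. Under either law, one of $v,w$ is $\Nor(0,I)$ and the other is $\Nor(0,(1+\|g\|^2/d)I)$. By chi-square concentration, outside a negligible event the log ratio is
$\Oh\big(N^2(N^2/d+\sqrt{\tau/d})\big)=\Oh(\eta)$.
\end{proof}

\begin{lemma}[Partition]\label{lem:part}
Let $\mu$ be a finite measure on a Euclidean ball of radius $R$, and let $r>0$. There are at most $\lceil2\tau e^{R^2/r^2}\rceil$ disjoint cells that cover all but an $e^{-\tau}$ fraction of the mass. Each cell $\mathcal C$ has a center $o$ such that, for all unit vectors $v$ and all $x\ge0$,
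\[
\mu\big(\ip{X-o}{v}\ge rx\ \big|\ \mathcal C\big)\le2e^{-x^2}.
\]
\end{lemma}
\begin{proof}
We remove cells one at a time. Let $\mu'$ be the restriction of $\mu$ to what remains. Choose a closed ball $B(o,u)$ for which $\mu'(B(o,u))e^{-u^2/r^2}$ is at least half its supremum over all balls. The next cell is the remaining part of this ball.

Comparison with the ball of radius $R$ shows that the cell takes at least a fraction $e^{-R^2/r^2}/2$ of the remaining mass. This bounds the number of cells.

A point of the cell with $\ip{X-o}{v}\ge rx$ satisfies $\|X-o-rxv\|^2\le u^2-r^2x^2$. If such points exist, they lie in a ball of this squared radius. By the choice of $(o,u)$, that ball has $\mu'$-mass at most $2e^{-x^2}\mu'(B(o,u))$.
\end{proof}

The last lemma says that a random shift is invisible when its independent copies are almost orthogonal, even if the shift is long.

\begin{lemma}[Invisible residuals]\label{lem:res}
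Let $V\subseteq\R^d$ be a subspace and let $(y,r)$ be random in $V\times V^\perp$, with $\|y\|^2\le Q^9$. Let $\tilde r$ be an independent copy of $r$. If $\|\ip{r}{\tilde r}\|_{\psi_1}\le Q^{-15}/400$, then $y+r+\xi\approx y+\xi$.
\end{lemma}
\begin{proof}
Put $a=Q^9$ and $\alpha=Q^{-15}/400$, so that $200a\alpha\tau=\eta^2$. Both vectors have the same $V$-component $v=y+\xi_V$. Let $\varphi$ be the standard Gaussian density on $V$. Given $v$, the pair $(y,r)$ has density $D=\varphi(v-y)/\E_{\tilde y}\varphi(v-\tilde y)$ with respect to its unconditional law, where $\tilde y$ is an independent copy of $y$. By convexity of $x\mapsto1/x$,
\[
\E_v\E_{y}D^2\le\E_{y,\tilde y}\int\frac{\varphi(x-y)^2}{\varphi(x-\tilde y)}\,dx=\E e^{\|y-\tilde y\|^2}\le e^{4a}.
\]
Hence $\E_yD^2\le e^{5a}$ outside a negligible set of $v$. Fix such a $v$, and let $\E'$ be the expectation over two independent draws $r,\tilde r$ from the conditional law. Cauchy--Schwarz gives
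$\E'e^{|\ip r{\tilde r}|/(2\alpha)}\le\sqrt2\,e^{5a}\le e^{6a}$.
Since $2\alpha\tau\le1$, Jensen's inequality then gives $\E'e^{\tau|\ip r{\tilde r}|}\le e^{12a\alpha\tau}$.

Given $v$, the $V^\perp$-component of $y+\xi$ has law $\gamma$. That of $y+r+\xi$ has density $f(x)=\E'e^{\ip rx-\|r\|^2/2}$ with respect to $\gamma$. Let $f_*$ be the same function with $r$ replaced by $\sqrt{\tau-1}\,r$. The Ornstein--Uhlenbeck operator with correlation $(\tau-1)^{-1/2}$ maps $f_*-1$ to $f-1$. Therefore
\[
\|f-1\|_{L^\tau}^2\le\|f_*-1\|_{L^2}^2=\E'e^{(\tau-1)\ip r{\tilde r}}-1\le24a\alpha\tau\le(\eta/e)^2 .
\]
The set $\{|f-1|>\eta\}$ thus has mass at most $e^{-\tau}$ under $\gamma$. Under $f\,d\gamma$, its mass is at most $e^{-\tau}+\eta^{1-\tau}\|f-1\|_{L^\tau}^\tau\le2e^{-\tau}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

We may treat each value of the label separately and keep that value in the new label. So let $g\in\R^N$ be $\lambda$-subgaussian, and let the observation $M$ be a fixed randomized function of $X$.

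We work on a \emph{reference space} in which $X\sim\gamma$ is pure noise, $M$ is computed from $X$, and $g$ is independent of both. By Lemma~\ref{lem:rev}, the pair $(M,w)$ of the given experiment satisfies
\begin{equation}\label{eq:old}
(M,w)\approx(M,y+\xi),\qquad y=X^\top g/\sqrt d,
\end{equation}
where the right side is defined on the reference space.

\paragraph{Step 1: refining the message.}
The event $\|X\|^2>2Nd$ is negligible. For each value of $M$, apply Lemma~\ref{lem:part} with $r=\zeta\sqrt d$ to the law of $X$ restricted to that value and to $\|X\|^2\le2Nd$. We regard each cell as an event that also fixes $M$. Since $R^2/r^2=2N^{11}\le d$, there are at most $2^{Qd}\cdot3\tau e^d$ cells. Call a cell \emph{good} if its probability is at least $e^{-2Qd}$. The complement of the good cells is negligible.

Fix a good cell. Write its center as $\sqrt d\,S$, and put $E=X/\sqrt d-S$. Conditionally on the cell,
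\begin{equation}\label{eq:cell}
\Prob\big(\ip EW\ge\zeta x\|W\|\big)\le2e^{-x^2}\qquad\text{for all }W\ne0,\ x\ge0 .
\end{equation}
If $S\neq0$, take $W=-S$ and $x=1$. With conditional probability at least $1/4$, the variable $\ip X{S}/\|S\|$ is at least $\sqrt d(\|S\|-\zeta)$. Unconditionally, this variable is standard Gaussian. Hence
$\frac14e^{-2Qd}\le\exp\big(-d(\|S\|-\zeta)_+^2/2\big)$, which gives
\begin{equation}\label{eq:norms}
\|S\|^2\le9Q,\qquad\text{and so}\qquad\|E\|\le2\sqrt N .
\end{equation}

Let the columns of $U\in\R^{N\times k}$ be the top $k$ left singular vectors of $S$. Put $S_1=UU^\top S$ and $S_2=S-S_1$. The squared singular values of $S_2$ are each at most $9Q/k$, and their sum is at most $9Q$. Thus
\begin{equation}\label{eq:light}
\|S_2S_2^\top\|\le9Q/\sqrt k .
\end{equation}
Let $V$ be the row space of $S_1$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Then $\dim V\le k$ and $S_2\Pi=S_2$.

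\paragraph{Step 2: the smaller experiment.}
We would like to keep only the $k$ rows $U^\top X$. These are not Gaussian, because $U$ depends on $X$. We correct this by a small displacement.

Fix a $\zeta$-net of the $N\times k$ matrices with orthonormal columns, of size at most $(1+2\sqrt k/\zeta)^{Nk}\le e^{N^3}$. On each good cell, let $A$ be a net point with $\|A-U\|\le\zeta$. Elsewhere, let $A$ be a fixed net point.

The values $a$ with $\Prob(A=a)<e^{-N^3-\tau}$ form a negligible event. For any other value, the law $\mu_a$ of $a^\top X$ given $A=a$ satisfies $\mu_a\le e^{N^3+\tau}\gamma$. So if $\mu_a(\mathcal S)>e^{-\tau}$, then $\gamma(\mathcal S)\ge e^{-N^3-2\tau}$, and Gaussian concentration gives $\gamma(\mathcal S^{N^2})\ge1-e^{-\tau}$. It follows that $\mu_a(\mathcal S)\le\gamma(\mathcal S^{N^2})+e^{-\tau}$ for every closed $\mathcal S$.

Use Strassen's coupling of $\mu_a$ and $\gamma$ for these values of $a$, and the independent coupling for the rare values. This adds to the reference space a $k\times d$ matrix $Y\sim\gamma$ that is \emph{independent of $A$} and satisfies
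\begin{equation}\label{eq:transport}
\|Y-A^\top X\|\le N^2\le\zeta\sqrt d
\end{equation}
outside a negligible event. The vector $g$ remains independent of $(X,M,Y)$.

Define $\tilde P^w$ as follows. Draw the label $A$ from its reference law. Draw $g$ independently, and use the coefficient vector $A^\top g\in\R^k$, which is $\lambda$-subgaussian given $A$. Form a $k\times d$ matrix from it as in \eqref{eq:planted}. Finally, draw the observation $\tilde M$ from the reference conditional law of $M$ given $(A,Y)$, with this matrix in place of $Y$.

This experiment is $k$-balanced. By Lemma~\ref{lem:rev}, applied for each value of $A$,
\begin{equation}\label{eq:new}
(\tilde M,w)\approx(M,y'+\xi),\qquad y'=Y^\top A^\top g/\sqrt d .
\end{equation}

\paragraph{Step 3: comparing the two experiments.}
On a good cell, define
\[
y_0=S_1^\top g\in V,\qquad r=S_2^\top g+\Pi E^\top g\in V^\perp,\qquad r'=\Pi E^\top UU^\top g\in V^\perp .
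\]
Set these vectors to zero outside the good cells. We first remove some short vectors.

In an orthonormal basis of $V$, the matrix $E(I-\Pi)$ has at most $N^2$ entries. By \eqref{eq:cell} with $x=\sqrt N$ and a union bound, $\|E(I-\Pi)\|\le\zeta N^{3/2}$ outside a negligible event. Next, $UU^\top X/\sqrt d=S_1+UU^\top E$ and $\|AA^\top-UU^\top\|_{\mathrm{op}}\le2\zeta$. Together with \eqref{eq:transport}, these give
\[
\big\|AY/\sqrt d-S_1-UU^\top E\big\|\le\zeta+2\zeta\sqrt{2N}.
\]
Also $\|g\|\le N$ outside a negligible event. Hence both $\|y-y_0-r\|$ and $\|y'-y_0-r'\|$ are $\Oh(N^{-5/2})$ outside a negligible event. Lemma~\ref{lem:shift} yields
\begin{equation}\label{eq:trim}
(M,y+\xi)\approx(M,y_0+r+\xi),\qquad(M,y'+\xi)\approx(M,y_0+r'+\xi).
\end{equation}

We now remove $r$ and $r'$. Condition on a good cell and on the event $\{\|g\|\le N,\ \|y_0\|^2\le Q^9\}$. By Lemma~\ref{lem:sg} and \eqref{eq:norms}, this event has negligible complement given the cell. It depends only on $g$, so $g$ and $E$ stay independent and \eqref{eq:cell} still holds. Moreover $\|r\|,\|r'\|\le3N^{3/2}$. For an independent copy $(\tilde g,\tilde E)$,
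\[
\ip r{\tilde r}=g^\top S_2S_2^\top\tilde g+\ip{E}{g\tilde r^\top}+\ip{\tilde E}{\tilde g\,g^\top S_2},
\qquad
\ip{r'}{\tilde r'}=\ip E{UU^\top g\,(\tilde r')^{\top}} .
\]
By Lemma~\ref{lem:sg} and \eqref{eq:light}, the term $g^\top S_2S_2^\top\tilde g$ has $\psi_1$-norm $\Oh(\lambda Q/\sqrt k)=\Oh(Q^{-16})$. Conditioning on an event of probability at least $1/2$ changes only the constant. Each of the other three terms pairs $E$ or $\tilde E$ with an independent matrix of norm at most $3N^{5/2}$. By \eqref{eq:cell}, each has $\psi_1$-norm $\Oh(\zeta N^{5/2})=\Oh(Q^{-16})$.

For large $Q$, Lemma~\ref{lem:res} therefore applies to both $(y_0,r)$ and $(y_0,r')$. Averaging over the cells gives
\[
(M,y_0+r+\xi)\approx(M,y_0+\xi)\approx(M,y_0+r'+\xi).
\]
With \eqref{eq:old}, \eqref{eq:new} and \eqref{eq:trim}, this shows $(M,w)\approx(\tilde M,w)$.

For large $Q$ we have $\Oh(\eta)\le1/(4Q)$ and $\Oh(e^{-\tau})\le e^{-Q^2}$. The parameter $w$ has the same law in both experiments. Applying the comparison to the set $\{(m,w):P^w(m)>e^{1/(4Q)}\tilde P^w(m)\}$ proves the lemma.\qed

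\subsection{Proof of Theorem~\ref{th:lower}}

Draw $w$, the Byzantine set and the inputs \eqref{eq:inputs}, and run Algorithm~\ref{alg}. Until the last two paragraphs, we condition on the seed and on all choices of peers. These are independent of the variables just drawn. Below, $o(1)$ refers to $d\to\infty$ and is uniform in all other parameters.

\paragraph{The attack is well defined.}
Assume that the experiments $P_{j',t'}$ with $t'<t$ have been chosen. In the definition of $H^w_{j,t}$, replace the coefficient $8Q$ in \eqref{eq:inputs} by an independent variable
\[
g_0=\begin{cases}8Q&\text{with probability }1-\delta/4,\\ 8Q(1-4/\delta)&\text{with probability }\delta/4,\end{cases}
\]
and call the resulting law $\hat H^w$. Then $(1-\delta/4)H^w_{j,t}\le\hat H^w$ pointwise.

The variable $g_0$ is centered and lies in an interval of length at most $32Q^2$. By Hoeffding's lemma it is $\lambda$-subgaussian. Since $sTk+1\le N$, the experiment $\hat H$ is $N$-balanced. Let $P_{j,t}$ be the $k$-balanced experiment that Lemma~\ref{lem:comp} gives for $\hat H$. Then \eqref{eq:dom} follows from $1-\delta/2\le(1-\delta/4)e^{-1/(4Q)}$.

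\paragraph{Messages stay balanced.}
Let $B^w_{j,t}$ be the law from which a Byzantine node $j$ draws. The measure $(P^w_{j,t}-(1-\frac\delta2)H^w_{j,t})_+$ has mass at least $\delta/2$. Hence
\[
(1-\tfrac\delta2)H^w_{j,t}+\tfrac\delta2B^w_{j,t}\le\max\big\{P^w_{j,t},\,(1-\tfrac\delta2)H^w_{j,t}\big\}.
\]
By \eqref{eq:dom}, the total variation distance from the left side to $P^w_{j,t}$ is at most $e^{-Q^2}$ on average over $w$.

Fix a node $i$ with a tree-like history. For a non-root vertex $(j,t)$ of this history, let $e_{j,t}$ be the distance from the true law of its message to $P^w_{j,t}$, again averaged over $w$. No node appears twice. Given $w$, the messages of the children of $(j,t)$ are therefore independent of each other, and of the status, input and coins of $j$. It follows that
\[
e_{j,t}\le e^{-Q^2}+\sum_{\text{children }(j',t')}e_{j',t'} .
\]
So we may replace the messages pulled by $i$ with independent draws from their $k$-balanced laws. This changes any probability by at most $(Q+1)^Qe^{-Q^2}=o(1)$.

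\paragraph{Balanced messages do not locate the mean.}
After this replacement, the output of an honest node $i$ is a randomized function of the labels and of a matrix \eqref{eq:planted} with at most $N$ rows. One coefficient equals $8Q$, and the others form a $\lambda$-subgaussian vector. Thus $\|g\|^2\le d$ with probability $1-o(1)$.

Reveal $g$ to the node as well. The posterior of $w$ is then Gaussian with covariance $(1+\|g\|^2/d)^{-1}I\succeq I/2$. Every ball of radius $\sqrt d/2$ has posterior mass at most $\Prob(\chi_d^2\le d/2)=o(1)$. With probability $1-o(1)$, the output is therefore at distance more than $2Q$ from $\theta=4Qw/\sqrt d$.

\paragraph{Fixing the instance.}
Call the instance \emph{legal} if it has at most $\delta n$ Byzantine nodes, the inputs are admissible, and $\|\bar z-\theta\|\le1$. This has probability $1-o(1)$. The first condition follows from the Chernoff bound, since $\delta n\ge d$. The others hold because the honest inputs are then at least $d^2/2$ independent draws from $\Nor(\theta,I/4)$, and $\|\theta\|\le8Q$ with probability $1-o(1)$.

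On a legal instance, error at most $d^c$ implies distance at most $2Q$ from $\theta$. Sum over $i$, and average over the seed and the choices of peers. Conditionally on legality, the expected number of nodes counted in (i) is $o(n)$. Some legal instance does at most this well, which proves (i).

\paragraph{Epidemic pulls.}
Reveal the history of a node one vertex at a time. If the first $m$ nodes are distinct, the next is a repeat with probability at most $m/(n-s)\le2m/n$. The history thus fails to be tree-like with probability at most $(s+1)^{2T}/n\le1/100$. By (i), the expected number of honest nodes with error at most $d^c$ is at most $n/50\le|\Hon|/25$.\qed

\subsection{Proof of Theorem~\ref{th:upper}}

In this subsection, ``polylog'' refers to $d\rho/(\delta p)$, and the parameters \eqref{eq:par} are not used.

\paragraph{Groups.}
Let $m=\lceil C_0d^2/(\delta^4p)\rceil$ for a large constant $C_0$. The seed splits the nodes uniformly at random into groups with sizes in $[m,2m)$. If $n<2m$, there is a single group. The groups work separately.

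Call $j$ \emph{regular} if it is honest and $\|z_j-\bar z\|^2\le d/\delta$. Put $u_j=z_j-\bar z$ for regular nodes and $u_j=0$ for the others. By Markov's inequality, at most $\delta n$ honest nodes are irregular. The honest deviations sum to zero, so Cauchy--Schwarz gives $\|n^{-1}\sum_ju_j\|\le\sqrt\delta$. Also $n^{-1}\sum_ju_ju_j^\top\preceq I$.

Fix an honest node, and let $\avg$ denote the average over its group. The indicator of irregularity, $u_j$ and $u_ju_j^\top$ all have norm at most $d/\delta$. By Chebyshev's inequality for sampling without replacement, their group averages are within $\delta$ of the global ones with probability at least $1-p/3$. Round all input coordinates to a dyadic grid of width about $\delta/d$, moving each input by at most $\delta$. For the rounded inputs we obtain
\begin{equation}\label{eq:group}
\avg\mathbf 1_{\rm irr}\le3\delta,\qquad\|\avg u_j\|\le3\sqrt\delta,\qquad\avg u_ju_j^\top\preceq3I .
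\end{equation}

\paragraph{Committees.}
Identify the group with $\mathbb Z_{m'}$. Take a balanced binary tree with one leaf per member, and number its vertices consecutively. The seed supplies $\ell=\Theta(\log(m/p))$ independent uniform shifts $a_1,\dots,a_\ell$. The committee of vertex $v$ has $\ell$ seats, held by the nodes $v+a_1,\dots,v+a_\ell$. Each node holds at most $2\ell$ seats. By the Chernoff and union bounds, with probability at least $1-p/3$ every committee has fewer than $\ell/3$ Byzantine seats.

Such a committee can agree on a bit deterministically, using $\Oh(\ell)$ rounds and $\operatorname{poly}(\ell)$ bits. If the honest seats start with the same bit, they decide on that bit \citep{gm}. Strings are handled bit by bit in parallel. Adjacent committees read each other's values by pulling from all seats and taking the majority.

Each leaf committee pulls the input of its member and agrees on one value. Values of norm above $\rho'=\rho+\sqrt{d/\delta}+1$ are replaced by $0$. From then on the data $(z_j)$ are fixed, and \eqref{eq:group} holds for them.

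Each seat of the root committee now runs its own copy of the filter below, with fresh private coins. The root committee agrees on each of its queries. The query goes down the tree, and the leaves' replies are summed on the way up. Malformed queries are ignored, and the queries of honest seats are answered exactly.

\paragraph{The filter.}
The leaves keep weights $\omega_j\in[0,1]$, initially $1$. Let $\mu$ be the weighted mean, and let $\Sigma=\avg\omega_j(z_j-\mu)(z_j-\mu)^\top$. We maintain the invariant $\avg(1-\omega_j)\mathbf 1_{\rm reg}\le4\delta$. From
\[
(\avg\omega_j\mathbf 1_{\rm reg})(\mu-\bar z)=\avg u_j-\avg(1-\omega_j)u_j+\avg\omega_j\mathbf 1_{\rm irr}(z_j-\mu),
\]
the invariant, \eqref{eq:group} and Cauchy--Schwarz, we get
\begin{equation}\label{eq:cert}
\|\mu-\bar z\|^2=\Oh\big(\delta(1+\|\Sigma\|_{\rm op})\big).
\end{equation}

Let $q=\lceil\log_2(2d)\rceil$. In each iteration, the seat draws polylog random sign vectors and multiplies them by $\Sigma^q$, using $q$ sum queries. Projection on $\Oh(\log(J/p'))$ such vectors preserves $J$ given squared norms to within a factor $1\pm1/4$, with probability at least $1-p'$ \citep{jl}. Apply this to the columns of $\Sigma^q$ and to the vectors $\Sigma^q(z_j-\mu)$. If $\Sigma=0$, the seat detects this and returns $\mu$. Otherwise the leaves obtain scores $\sigma_j$ within a factor $2$ of
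\[
\|\Sigma^q(z_j-\mu)\|^2/\tr\Sigma^{2q}.
\]
We choose $p'$ so that the total failure probability over all honest seats and iterations is at most $p/3$.

The quantity $\bar\sigma=\avg\omega_j\sigma_j$ is within a factor $2$ of $\tr\Sigma^{2q+1}/\tr\Sigma^{2q}$. This ratio lies between $(\tr\Sigma^{2q}/d)^{1/(2q)}\ge\|\Sigma\|_{\rm op}/2$ and $\|\Sigma\|_{\rm op}$. If $\bar\sigma\le C_1$ for a large constant $C_1$, the seat returns $\mu$. By \eqref{eq:cert}, the error is then $\Oh(\sqrt\delta)$.

Suppose instead that $\bar\sigma>C_1$. For small enough $\delta_0$, \eqref{eq:group} and \eqref{eq:cert} give
\[
\avg\sigma_j\mathbf 1_{\rm reg}\le12+4\|\mu-\bar z\|^2\le\bar\sigma/32 .
\]
By bisection, the seat finds $x\in[0,1]$ with $\avg\omega_je^{-x\sigma_j}\sigma_j\in[\bar\sigma/16,\bar\sigma/8]$. This takes $\Oh(\log\rho')$ sums, since the left side is decreasing, $\Oh(\rho'^4)$-Lipschitz and at most $1$ at $x=1$. The leaves replace $\omega_j$ by $\omega_j'=\omega_je^{-x\sigma_j}$.

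As the exponent grows from $0$ to $x$, regular weight decreases at rate at most $\bar\sigma/32$, while total weight decreases at rate at least $\bar\sigma/16$. Regular nodes thus lose no more weight than irregular nodes, which can lose at most $3\delta$ over all iterations.

The new matrix satisfies $\Sigma'\preceq\avg\omega_j'(z_j-\mu)(z_j-\mu)^\top\preceq\Sigma$. If $v$ is a unit eigenvector of $\Sigma'$ with eigenvalue $y$, Jensen's inequality gives $v^\top\Sigma^{2q}v\ge(v^\top\Sigma v)^{2q}\ge y^{2q}$. Consequently,
\[
\tr(\Sigma')^{2q+1}\le\tr(\Sigma^{2q}\Sigma')\le2\,\tr(\Sigma^{2q})\,\bar\sigma/8\le\tfrac12\tr\Sigma^{2q+1}.
\]
This trace starts below $d(2\rho')^{4q+2}$, and the filter stops once it is at most $1$. There are therefore at most $J_0=\Oh(q\log\rho')$ iterations.

We round each new weight down to a dyadic grid, losing at most $\delta/J_0$. This preserves the last display and removes at most $\delta$ more regular weight in total, so the invariant holds. The bisection needs only inverse-polynomial precision. All other quantities are computed exactly, with polylog bits per coordinate.

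\paragraph{Output.}
The root committee agrees on the $\ell$ answers and sends them down the tree, and each node reads them from its leaf committee. It outputs the first answer whose median distance to the answers is smallest. More than two thirds of the answers have error $\Oh(\sqrt\delta)$, so the chosen one does too, by the triangle inequality. The depth of the tree, the number of seats per node and the number of queries are all polylog. Hence so are $s$, $T$ and $\beta$.\qed

\subsection{Proof of Corollary~\ref{cor}}

For (i), take $f_i(x)=\frac12\|x-\Gamma z_i\|^2$ with the inputs given by Theorem~\ref{th:lower}. These losses satisfy \eqref{eq:het}. The average of $\E\|\nabla F_\Hon(\hat x_i)\|^2$ over honest nodes is at least $\frac{24}{25}d^{2c}\Gamma^2$.

For (ii), run the protocol of Theorem~\ref{th:upper} with all nodes in one group, replacing $m$ by $n$ inside the logarithms. Then \eqref{eq:group} holds deterministically, so the inputs may depend on the seed. All honest nodes also obtain the same output.

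At step $t$, use the inputs $\nabla f_i(x^t)/\Gamma$ and failure probability $p/K$. This gives a common vector $v^t$ with $\|v^t-\nabla F_\Hon(x^t)\|^2\le C^2\delta\Gamma^2$. With $x^{t+1}=x^t-v^t/L$, smoothness gives
\[
F_\Hon(x^{t+1})\le F_\Hon(x^t)-\frac{1}{2L}\|\nabla F_\Hon(x^t)\|^2+\frac{C^2\delta\Gamma^2}{2L}.
\]
By induction, $\|\nabla F_\Hon(x^t)\|^2\le2L\big(F_\Hon(x^t)-\inf F_\Hon\big)\le2L\Delta+KC^2\Gamma^2$. So the radius $\rho=d+\sqrt{2L\Delta/\Gamma^2+KC^2}$ is valid at every step. Summing the displayed inequality over $t<K$ proves the bound.\qed

\end{document}
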